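\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\Tp}{Tp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Uniform data-driven input-to-state stabilization by dynamic feedback:\\ an exact condition for actuator disturbances}
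\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider input-affine systems spanned by known locally Lipschitz functions, whose coefficients are confined to a compact set by noisy data.
We prove that one dynamic state feedback can make all systems consistent with the data input-to-state stable with respect to actuator disturbances, with common bounds, if and only if these systems are asymptotically controllable with a common bound.
The condition involves no disturbance, no common feedback and no common Lyapunov function.
When it holds, the gain can be prescribed arbitrarily for nonzero initial states, and the state can be driven to zero under every bounded actuator disturbance.
For process disturbances, we show that one controller exists exactly when model-based controllers with common bounds exist, within the class of bounds with linear overshoot and polynomial growth and for dynamics of polynomial growth.
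The controllers use exact state measurements and unconstrained inputs, and examples show that static feedback does not suffice.
For polynomial dynamics, convex sum-of-squares programs give sufficient tests for both conditions.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) bounds the state of a system by a decaying function of the initial condition plus a function of the disturbance amplitude.
When the model is known and affine in the input, ISS with respect to actuator disturbances requires nothing beyond stabilizability.
Sontag proved this for smooth feedback \cite{sontag}.
Malisoff, Rifford and Sontag \cite{mrs} showed that asymptotic controllability is enough if discontinuous feedback is allowed.

Noisy data determine only a set of models, and one controller must then serve all of them.
Chen, Bisoffi and De Persis \cite{cbd} studied this problem for polynomial dynamics.
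Their main results \cite[Thms.~4.1, 4.3, 4.5, 4.6]{cbd} are sum-of-squares (SOS) programs that return a static feedback and an ISS-Lyapunov function, both common to an ellipsoid that contains the consistent models.
These conditions are only sufficient.
The authors also point out \cite[\S 3.3]{cbd} that Sontag's redesign cannot be applied, since it uses the unknown input matrix.

This leaves the question of which data allow input-to-state stabilization at all.
We answer it for actuator disturbances, when the ISS bounds are common to all consistent systems and the controller may have memory.

\subsection*{Contribution}

We keep the noise model of \cite{cbd} and its requirement that the set $\I$ of consistent models be bounded.
We work with $\I$ itself, and the function libraries need only be locally Lipschitz.

The main result is Theorem~\ref{thm:w}.
One controller achieves ISS with respect to actuator disturbances, uniformly on $\I$, if and only if the systems in $\I$ are uniformly asymptotically controllable.
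In the latter property there is no disturbance, and the open-loop input may depend on the model and on the initial state.
It follows from the hypotheses of each of the four theorems of \cite{cbd}, and even from the asymptotic stabilization test \cite[Thm.~3.4]{cbd}.
We also obtain more than ISS: the gain can be any prescribed class $\K_\infty$ function for nonzero initial states, and the state tends to zero under every bounded actuator disturbance.
This may require inputs that grow without bound in time.
A variant keeps an ISS bound on the input as well, provided the open-loop inputs admit a common class $\K_\infty$ bound.

Theorem~\ref{thm:d} treats process disturbances under growth restrictions, namely, libraries, gains and inputs of polynomial growth, and linear overshoot.
Within this class, model-based controllers with common bounds can be replaced by one controller, which can attenuate actuator disturbances at the same time.
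Proposition~\ref{prop:sos} gives convex SOS tests for both theorems, with Lyapunov functions that depend on the model.

Our controllers are dynamic, whereas those of \cite{cbd} are static.
Examples~\ref{ex:scalar} and \ref{ex:planar} show that the two theorems fail for smooth static feedback.
In the second example both theorems apply, while all four programs of \cite{cbd} fail at every degree.

\subsection*{Related work}

Data-based SOS designs for polynomial systems include \cite{guo,petersen,huang} for stabilization, \cite{zaker1} for incremental ISS and \cite{zaker2} for networks of ISS subsystems.
Like \cite{cbd}, they give sufficient conditions for static feedback.

Our construction is closer to adaptive control.
Regulation-triggered identification \cite{kk,kkk} combines model-based stabilizers with a finite number of parameter updates and needs no growth conditions, but its guarantees concern undisturbed plants.
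Deadzone-adapted disturbance suppression \cite{dads1,dads2} handles disturbances and parameters of unknown size with simple controllers.
It assumes a matched or strict-feedback structure and gives practical estimates.
The supervisors in \cite{hlm,angeli} switch among finitely many candidates, and \cite{angeli} needs no disturbance bound.
In discrete time, \cite{ho} combines the selection of consistent models with controllers that have a fixed robustness margin, and obtains mistake and safety bounds.

We borrow several ideas.
Replacing a model when it is refuted comes from the works just cited.
Making the plant follow a simulated copy is the method of control with a guide \cite{krasovskii}, and our damping term is that of \cite{sontag}.
Fast input variations are used against unknown input vector fields in \cite{scheinker,ornik}.
Lemma~\ref{lem:count} is a form of the eluder dimension bound of Russo and Van Roy \cite{russo}.
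The new step is Lemma~\ref{lem:attempt}.
It turns each tracking failure into a linear measurement of the parameters whose error can be made small for any assumed bound on the actuator disturbance.
This limits the number of refuted models, although the parameters need not be identifiable.

\subsection*{Structure}

Section~\ref{sec:pre} contains definitions and two lemmas.
Section~\ref{sec:problem} states the problems and the obstruction to static feedback.
The controller and the main results are in Section~\ref{sec:main}.
Sections~\ref{sec:ill}--\ref{sec:con} contain an example, a discussion and open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|$ for the induced $2$-norm.
Disturbances are bounded measurable functions on $[0,\infty)$, with supremum norm $\|\cdot\|_\infty$.
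Inputs are measurable and locally bounded.
The classes $\K$, $\K_\infty$ and $\KL$ are the usual ones, with $\KL$ functions nonincreasing in their second argument.
We set $\Tp(S):=S+S^\top$.
A \emph{size function} is a continuous, positive definite and radially unbounded $\omega\colon\real^n\to\real_{\ge0}$.
Such a function lies between two class $\K_\infty$ functions of $|x|$, so an ISS estimate for $\omega(x)$ gives one for $|x|$.

\subsection{Auxiliary results}

The first lemma contains two standard constructions of comparison functions, with the growth bounds that we need.

\begin{lemma}\label{lem:major}
\begin{enumerate}[label=(\roman*)]
\item If $\psi\colon\real_{\ge0}\to\real_{\ge0}$ is nondecreasing and $\psi(s)\to0$ as $s\to0$, there is $\alpha\in\K_\infty$ with $\psi(s)\le\alpha(s)\le\psi(2s)+s$.
\item Let $0\le h(s,t)\le\alpha(s)$ for all $s,t\ge0$, where $\alpha\in\K_\infty$, and let $\sup_{s\le S}h(s,t)\to0$ as $t\to\infty$ for every $S$. Then there is $\beta\in\KL$ with $h\le\beta$ and $s\le\beta(s,0)\le\alpha(2s)+s$.
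\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $\alpha(s):=s+\int_1^2\psi(ys)\,dy$.
For (ii), let $\bar h(s,t)$ be the supremum of $h(s',t')$ over $s'\le s$ and $t'\ge\max\{t,0\}$, and take
\[
\beta(s,t):=se^{-t}+\int_1^2\!\!\int_0^1\bar h(ys,t-y')\,dy'\,dy .
\]
The bounds, monotonicity and limits follow from those of $\psi$ and $\bar h$.
Continuity follows by a change of variables for $s>0$, and from the upper bounds at $s=0$.
\end{proof}

The second lemma is proved by the determinant argument of \cite{russo}.

\begin{lemma}\label{lem:count}
Let $F,D,\varepsilon_0,\nu_0>0$, and let $c_j,y_j\in\real^p$, $j=1,\dots,K$, satisfy $|c_j|\le F$, $|y_j|\le D$, $|c_j^\top y_j|\ge\varepsilon_0$, and $|c_i^\top y_j|\le\nu_0$ for $i<j$. Then
\[
\Big(\frac{\varepsilon_0^2}{K\nu_0^2}\Big)^K\le\Big(1+\frac{KF^2D^2}{\nu_0^2}\Big)^p .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_j:=(\nu_0/D)^2I+\sum_{i<j}c_ic_i^\top$.
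For $j\le K$ we have $y_j^\top\Sigma_jy_j\le K\nu_0^2$, and the Cauchy--Schwarz inequality gives $\varepsilon_0^2\le(c_j^\top\Sigma_j^{-1}c_j)(y_j^\top\Sigma_jy_j)$.
Hence
\[
\det\Sigma_{j+1}/\det\Sigma_j=1+c_j^\top\Sigma_j^{-1}c_j\ge\varepsilon_0^2/(K\nu_0^2).
\]
Multiply these inequalities and use $\Sigma_{K+1}\preceq((\nu_0/D)^2+KF^2)I$.
\end{proof}

\section{Problem formulation and motivation}\label{sec:problem}

We consider systems
\begin{equation}\label{sys}
\dot x=AZ(x)+BW(x)(u+w)+d=\theta\,\phi(x,u+w)+d,\qquad x(0)=x^\circ,
\end{equation}
with state $x\in\real^n$, input $u\in\real^m$, actuator disturbance $w$ and process disturbance $d$.
Here
\[
\theta:=\bmat{A&B}\in\real^{n\times(N+M)},\qquad \phi(x,u):=\bmat{Z(x)\\W(x)u},
\]
and $p:=n(N+M)$ is the number of unknown coefficients.

\begin{assumption}\label{as:lib}
The libraries $Z\colon\real^n\to\real^N$ and $W\colon\real^n\to\real^{M\times m}$ are known and locally Lipschitz, and $Z(0)=0$.
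\end{assumption}

\subsection{Systems consistent with noisy data}

As in \cite{cbd}, an experiment provides samples $(u_i,x_i,\dot x_i)$, $i=0,\dots,T-1$, which satisfy the undisturbed plant equation up to errors of squared norm at most $\delta$.
The plant therefore belongs to the closed convex set
\begin{equation}\label{setI}
\I:=\{\theta:\pi_i(\theta)\ge0,\ i=0,\dots,T-1\},\qquad \pi_i(\theta):=\delta-|\dot x_i-\theta\phi(x_i,u_i)|^2 .
\end{equation}

\begin{assumption}\label{as:data}
The set $\I$ is nonempty and bounded.
\end{assumption}

A nonempty $\I$ is bounded exactly when the vectors $\phi(x_i,u_i)$ span $\real^{N+M}$.
The theorems of \cite{cbd} need this too, because they enclose $\I$ in a bounded ellipsoid.

A \emph{controller} is a rule that determines $u(t)$ from $t$ and the restriction of $x$ to $[0,t]$.
It has no access to $w$ or $d$.
Whenever we say that a controller achieves an estimate, we include that the closed loop is \emph{well posed} for the systems and disturbances in question.
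This means that a solution exists on $[0,\infty)$, that it is unique on every interval $[0,t]$, and that $u$ is measurable and locally bounded.

\begin{definition}\label{def:iss}
A controller achieves \emph{uniform ISS on $\I$ with respect to $w$} if there are $\beta\in\KL$ and $\gamma\in\K$ such that, for $d=0$ and all $\theta\in\I$, $x^\circ$, $w$ and $t\ge0$,
\[
|x(t)|\le\beta(|x^\circ|,t)+\gamma(\|w\|_\infty).
\]
\end{definition}

\begin{definition}\label{def:ac}
The set $\I$ is \emph{uniformly asymptotically controllable} if there is $\beta\in\KL$ with the following property.
For every $\theta\in\I$ and $x^\circ$ there is an input, which may depend on both, such that the solution of \eqref{sys} with $w=0$ and $d=0$ satisfies $|x(t)|\le\beta(|x^\circ|,t)$ for all $t\ge0$.
We add \emph{with small inputs} if these inputs can be chosen with $|u(t)|\le\sigma(|x^\circ|)$ for one $\sigma\in\K_\infty$.
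\end{definition}

\subsection{Motivation}

The difficulty noted in \cite[\S 3.3]{cbd} is not specific to Sontag's formula.
For a set of consistent systems, static stabilizability does not imply static input-to-state stabilizability.

\begin{example}\label{ex:scalar}
Let $n=m=1$, $Z(x)=x$, $W(x)=x^2$ and $\delta=1$, with samples $(u_i,x_i,\dot x_i)$ equal to $(0,1,-2)$ and $(2,1,-2)$. Then
\[
\I=\{\bmat{A&B}:|A+2|\le1,\ |A+2+2B|\le1\}.
\]
Without disturbances, $u=0$ gives $|x(t)|\le e^{-t}|x^\circ|$ on all of $\I$.

Now let $k$ be any continuous static feedback and let $\bar x>4$.
Take $A=-2$, take $B\in\{-\frac12,\frac12\}$ with $Bk(\bar x)\ge0$, and let $w\equiv2B$.
This system is in $\I$, $\|w\|_\infty=1$, and at $\bar x$ we have $\dot x\ge-2\bar x+\bar x^2/2>0$.
So a solution starting at $\bar x$ never goes below $\bar x$.
One of the two values of $B$ occurs for arbitrarily large $\bar x$, and the corresponding closed loop is not ISS.
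\end{example}

We therefore allow arbitrary controllers in the two problems below.

\begin{problem}\label{pb:w}
Characterize the data for which some controller achieves uniform ISS on $\I$ with respect to $w$.
\end{problem}

\begin{problem}\label{pb:d}
Determine when model-based controllers that achieve ISS with respect to $d$, one for each $\theta\in\I$, can be replaced by a single controller.
\end{problem}

\section{Main results}\label{sec:main}

Both theorems use the same controller, which we describe first.
It simulates a candidate model and makes the plant follow the simulation.
We call this an \emph{attempt}.
An \emph{episode} consists of at most $K$ attempts and aims at halving a bound on the state.
Each wrong candidate may push the state outward, where the model must be known more accurately.
It is therefore essential that $K$ be fixed before the accuracy is chosen.

\subsection{Construction of the controller}\label{sec:constr}

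Let Assumptions~\ref{as:lib} and \ref{as:data} hold.
The plant is an arbitrary $\theta_\star=\bmat{A_\star&B_\star}\in\I$, and $g_\star:=B_\star W$.
Fix a size function $\omega$, a function $\beta\in\KL$ with $\beta(s,0)\ge s$, and an integer $K>p$.
Define class $\K_\infty$ functions by
\[
R_0(s):=s,\qquad R_j(s):=\beta(R_{j-1}(s),0)+s,\quad j=1,\dots,K .
\]
A \emph{level} is a number $\rho=2^i$ with $i\in\mathbb Z$.
Let $\kappa(\rho)$ be the smallest level that is at least $R_K(\rho)$, and let $\kappa(0):=0$.
Then $\kappa$ is nondecreasing and $2\rho\le\kappa(\rho)\le2R_K(\rho)$.
When $\rho$ is fixed we write $R_j$ for $R_j(\rho)$.

\begin{definition}\label{def:planner}
A \emph{planner} at level $\rho$, with constants $\varepsilon>0$, $\tau\ge1$ and $\bar v\ge0$, assigns to each $j\in\{1,\dots,K\}$, $\theta\in\I$ and $z^\circ$ with $\omega(z^\circ)\le R_{j-1}$ a controller for the model
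\begin{equation}\label{model}
\dot z=\theta\phi(z,v)+\hat d,\qquad z(0)=z^\circ,
\end{equation}
with input $v$.
For every $\hat d$ with $\|\hat d\|_\infty\le\varepsilon$, this closed loop must be well posed on $[0,\tau]$ and satisfy there
\[
\omega(z(t))\le\beta(R_{j-1},0)+\rho/4,\qquad |v(t)|\le\bar v,\qquad \omega(z(\tau))\le\rho/4 .
\]
\end{definition}

Fix a level and a planner, and let $X:=\{x:\omega(x)\le R_K\}$.
Choose positive constants $D\ge\diam\I$, $F$, $\bar g$ and $L$ such that, for all $x,z\in X$, $|v|\le\bar v$ and $\theta=\bmat{A&B}\in\I$,
\[
|\phi(x,v)|\le F,\qquad \|BW(x)\|\le\bar g,\qquad |\theta\phi(x,v)-\theta\phi(z,v)|\le L|x-z| .
\]
Let $\nu$ satisfy
\begin{equation}\label{nu}
0<\nu\le\frac{\varepsilon}{4},\qquad
\Big(\frac{\varepsilon^2}{64K\nu^2}\Big)^K>\Big(1+\frac{KF^2D^2}{16\nu^2}\Big)^p .
\end{equation}
Since $K>p$, every sufficiently small $\nu$ does.
Finally, let $r\ge0$ be arbitrary.
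The numbers $r$ and $\nu$ act as guesses for bounds on $w$ and $d$.
Note that \eqref{nu} does not involve $r$.

\paragraph{Gains.}
Choose $\ell>0$ so large that
\begin{equation}\label{ell}
L\varepsilon/\ell\le\nu/4,\qquad |\omega(x)-\omega(z)|\le\rho/4\ \text{ whenever } z\in X,\ |x-z|\le\varepsilon/\ell .
\end{equation}
We say that \emph{probing is on} if $\bar gr>\nu/2$.
In that case set $\lambda:=4\ell r^2/\nu^2$, and choose $a>0$ so large that $\mu:=2\sqrt m(\bar gr+\nu)/a$ satisfies
\begin{equation}\label{mu}
\mu\le1/2,\qquad \mu\big(r+\lambda(\bar g+1)\varepsilon/\ell\big)\le\nu/4 .
\end{equation}
If probing is off, set $\lambda:=0$.
A period $\Delta\in(0,1/(m+1))$ is chosen last, in Lemma~\ref{lem:attempt}.

\paragraph{Attempts.}
Attempt $j$ starts from a state with $\omega(x)\le R_{j-1}$ and uses a candidate $\theta\in\I$.
We measure time from its start, and let $s_k:=k\Delta$ and $e:=x-z$.
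The controller simulates \eqref{model} under the planner, with
\[
z^\circ=x(0),\qquad \hat d(t)=\ell e(s_k)\quad\text{for } t\in[s_k,s_{k+1}).
\]
If probing is off, it applies $u=v$, and we put $G(t):=0$.

If probing is on, each period begins with the $m+1$ \emph{slots} $[s_k+i\Delta^2,s_k+(i+1)\Delta^2)$, $i=0,\dots,m$.
In slot $i$ the controller applies $u=a\iota_i$, where $\iota_0=0$ and $\iota_1,\dots,\iota_m$ is the standard basis of $\real^m$, and we put $G(t):=0$.
Let $\chi_i$ be the increment of $x$ over slot $i$.
In the rest of the period,
\begin{equation}\label{input}
G(t):=\frac{1}{a\Delta^2}\bmat{\chi_1-\chi_0&\cdots&\chi_m-\chi_0},\qquad u(t)=v(t)-\lambda G(t)^\top e(t).
\end{equation}

The attempt stops and is \emph{rejected} at the first time $t\le\tau$ with $\ell|e(t)|=\varepsilon$.
If there is no such time, it stops at $\tau$ and is \emph{accepted}.

Whatever the disturbances are, $|\hat d|\le\varepsilon$ and $|e|\le\varepsilon/\ell$ until the attempt stops.
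Definition~\ref{def:planner} and \eqref{ell} then give $z(t)\in X$ and
\begin{equation}\label{safe}
\omega(x(t))\le R_j\ \text{ throughout},\qquad \omega(x(\tau))\le\rho/2\ \text{ if the attempt is accepted}.
\end{equation}
The attempt is well posed.
Indeed, on each period $\hat d$ is determined by the past, and it determines $z$ and $v$.
On each slot and on the rest of the period, $x$ then solves an equation that is locally Lipschitz in $x$, and \eqref{safe} excludes escape.

During an attempt the controller also computes the linear map $\Psi(t)\colon\real^{n\times(N+M)}\to\real^n$ given by $\Psi(t)\vartheta:=\ell\zeta(t)$, where
\begin{equation}\label{filter}
\dot\zeta=-(\ell I+\lambda GG^\top)\zeta+\vartheta\phi(x,v),\qquad\zeta(0)=0 .
\end{equation}
The transition matrix of \eqref{filter} from $s$ to $t\ge s$ has norm at most $e^{-\ell(t-s)}$.
Hence $|\Psi(t)\vartheta|\le F|\vartheta|$, a bound that does not depend on $r$ or on the gains.

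\begin{lemma}\label{lem:attempt}
There is $\Delta>0$ such that, for all $\theta_\star\in\I$ and all disturbances with $\|w\|_\infty\le r$ and $\|d\|_\infty\le\nu$, every attempt satisfies
\begin{equation}\label{regression}
|\ell e(t)-\Psi(t)(\theta_\star-\theta)|\le2\nu\qquad\text{until it stops.}
\end{equation}
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ below may depend on $X$, $\I$, the libraries and the numbers already chosen.
They do not depend on $\Delta$, the attempt, $\theta_\star$ or the disturbances.
Suppose first that probing is on.

\emph{Step 1: accuracy of $G$.}
In the slots $|u|\le a$ and $x\in X$, so $\dot x=O(1)$ and $x(t)-x(s_k)=O(\Delta^2)$.
Integrating \eqref{sys} over slot $i$ gives
\[
\big|\chi_i/\Delta^2-A_\star Z(x(s_k))-a\,g_\star(x(s_k))\iota_i\big|\le\bar gr+\nu+O(\Delta^2).
\]
So the matrix in \eqref{input} is within $\mu+O(\Delta^2)$ of $g_\star(x(s_k))$, and $\|G\|\le\bar g+1$ for small $\Delta$.
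It follows that $u$, $\dot x$ and $\dot z$ are $O(1)$ during the whole attempt. Therefore
\begin{equation}\label{Gacc}
\ell e(t)-\hat d(t)=O(\Delta),\qquad \|g_\star(x(t))-G(t)\|\le\mu+O(\Delta)\ \text{ outside the slots}.
\end{equation}

\emph{Step 2: the error equation.}
Let $\mathbf 1(t)$ be $1$ in the slots and $0$ outside.
Subtracting \eqref{model} from \eqref{sys} gives
\begin{equation}\label{error}
\dot e=-(\ell I+\lambda GG^\top)e+(\theta_\star-\theta)\phi(x,v)+Gw+\eta_1+\eta_2,\qquad e(0)=0,
\end{equation}
where
\begin{align*}
\eta_1&:=d+\theta\big(\phi(x,v)-\phi(z,v)\big)+(\ell e-\hat d)+(1-\mathbf 1)\big(g_\star(x)-G\big)(w-\lambda G^\top e),\\
\eta_2&:=\mathbf 1\,g_\star(x)(u-v+w).
\end{align*}
Regard $G$ and all forcing terms as given functions of time.
By superposition, the vector in \eqref{regression} is $\ell(\zeta_w+\zeta_1+\zeta_2)$, where $\zeta_w$, $\zeta_1$ and $\zeta_2$ solve \eqref{filter} with $\vartheta\phi(x,v)$ replaced by $Gw$, $\eta_1$ and $\eta_2$.

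\emph{Step 3: the three responses.}
For the first,
\[
\tfrac12\tfrac{d}{dt}|\zeta_w|^2\le-\ell|\zeta_w|^2-\lambda|G^\top\zeta_w|^2+r|G^\top\zeta_w|\le-\ell|\zeta_w|^2+\frac{r^2}{4\lambda}.
\]
Thus $|\zeta_w|^2\le r^2/(4\lambda\ell)$, which means $\ell|\zeta_w|\le\nu/4$.
By \eqref{ell}, \eqref{mu} and \eqref{Gacc},
\[
\ell|\zeta_1|\le\sup|\eta_1|\le\nu+\nu/4+\nu/4+O(\Delta).
\]
The slots occupy a time $(m+1)\Delta^2$ in each period, so
\[
\ell|\zeta_2|\le\ell\,\bar g(a+\bar v+r)(m+1)\Delta^2\Big(1+\sum_{k\ge0}e^{-\ell k\Delta}\Big)=O(\Delta),
\]
because the series is at most $1+1/(\ell\Delta)$.
The total is $7\nu/4+O(\Delta)$, which is at most $2\nu$ for small $\Delta$.

If probing is off, then $u=v$, and again $\ell e-\hat d=O(\Delta)$.
Equation \eqref{error} holds with $G=0$ and $\mathbf 1=0$, so only $\zeta_1$ is present.
Since $|g_\star w|\le\nu/2$, the total is again $7\nu/4+O(\Delta)$.
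\end{proof}

\paragraph{Episodes.}
An episode at level $\rho$ with guess $r$ starts from a state with $\omega(x)\le\rho$ and from the set $C_1:=\I$.
For $j=1,\dots,K$, it runs attempt $j$, with the point $\theta_j$ of least norm in $C_j$ as candidate.
If the attempt is accepted, the episode ends and \emph{succeeds}.
If the attempt is rejected at time $t$, the controller defines
\begin{equation}\label{cut}
c_j(\vartheta):=\frac{\ell}{\varepsilon}\,e(t)^\top\Psi(t)\vartheta,\qquad
C_{j+1}:=\{\vartheta\in C_j:|c_j(\vartheta-\theta_j)-\varepsilon|\le2\nu\}.
\end{equation}
The episode ends and \emph{fails} if $j=K$ or $C_{j+1}=\emptyset$.
Otherwise attempt $j+1$ begins, as \eqref{safe} allows.

\begin{lemma}\label{lem:episode}
For every $\theta_\star\in\I$, an episode has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all disturbances, it lasts at most $K\tau$, and $\omega(x)\le\kappa(\rho)$ throughout. The input is bounded by a constant that is independent of $\theta_\star$, the starting state and the disturbances, and that equals $\bar v$ if probing is off.
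\item If it succeeds, it lasts at least one time unit and ends with $\omega(x)\le\rho/2$.
\item If $\|w\|_\infty\le r$ and $\|d\|_\infty\le\nu$, it succeeds.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (i) and (ii) follow from \eqref{input}, \eqref{safe}, $|\chi_i|\le\diam X$ and $\tau\ge1$.

For (iii), at a rejection $\ell e(t)/\varepsilon$ is a unit vector.
So the functional $c_j$ has norm at most $F$, and \eqref{regression} gives $|c_j(\theta_\star-\theta_j)-\varepsilon|\le2\nu$.
Hence $\theta_\star$ lies in every $C_j$, and a failure requires $K$ rejections.
In that case put $y_j:=\theta_\star-\theta_j$.
Then $|y_j|\le D$ and $c_j(y_j)\ge\varepsilon-2\nu\ge\varepsilon/2$.
For $i<j$, both $\theta_\star$ and $\theta_j$ lie in $C_{i+1}$, so $|c_i(y_j)|\le4\nu$.
Lemma~\ref{lem:count} with $\varepsilon_0=\varepsilon/2$ and $\nu_0=4\nu$ contradicts \eqref{nu}.
\end{proof}

\paragraph{The complete controller.}
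Suppose that every level $\rho$ has a planner with horizon $\tau(\rho)$, a number $\nu(\rho)$ satisfying \eqref{nu}, and a number $r(\rho)\ge0$.
If $x^\circ\ne0$, the controller starts at the smallest level $\rho_1\ge\omega(x^\circ)$ and runs episodes one after the other.
An episode at level $\rho$ uses a guess that is at least $r(\rho)$, chosen by a fixed rule.
The next level is $\rho/2$ after a success and $\kappa(\rho)$ after a failure.
By Lemma~\ref{lem:episode}, each episode starts from an admissible state.

If $x^\circ=0$, the controller applies $u=0$ until the first time $t$ at which either $|x(t)|=e^{-t}$, or $t$ is an integer and $x(t)\ne0$.
If such a time occurs, it continues as above from $x(t)$.

Let $\rho(t)$ be the level in use at time $t$. With $\sup\emptyset:=0$, define
\[
\psi_r(s):=\sup\{\kappa(\kappa(\rho)):r(\rho)<s\},\qquad \psi_\nu(s):=\sup\{\kappa(\kappa(\rho)):\nu(\rho)<s\}.
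\]
If $r(\cdot)$ is positive and tends to infinity with $\rho$, then $\psi_r$ satisfies the hypotheses of Lemma~\ref{lem:major}(i).
Indeed, it is finite and nondecreasing, and $r(\cdot)$ has a positive minimum over the levels above any given one.
The same holds for $\nu(\cdot)$ and $\psi_\nu$.

\begin{lemma}\label{lem:levels}
There are $\hat\beta\in\KL$ with $\hat\beta(s,0)\le2R_K(4s)+s$ and a bounded $\alpha_0\in\K$, both independent of the guesses for $w$, with the following property.
Let $\theta_\star\in\I$, and let $\psi_r(\|w\|_\infty)$ and $\psi_\nu(\|d\|_\infty)$ be finite.
Then the closed loop is well posed and, if $x^\circ\ne0$,
\begin{equation}\label{master}
\omega(x(t))\le\kappa(\rho(t))\le\max\big\{\hat\beta(\omega(x^\circ),t),\ \psi_r(\|w\|_\infty),\ \psi_\nu(\|d\|_\infty)\big\}\qquad\forall t\ge0 .
\end{equation}
If $x^\circ=0$, replace the first entry of the maximum by $\alpha_0(\|w\|_\infty+\|d\|_\infty)$.
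The maximum then bounds $\omega(x(t))$ for all $t$, and it bounds $\kappa(\rho(t))$ once the episodes have begun.
\end{lemma}

\begin{proof}
Let $x^\circ\ne0$.
The levels with $r(\rho)<\|w\|_\infty$ or $\nu(\rho)<\|d\|_\infty$ form a bounded set.
Let $\rho_*$ be the largest of them, or $0$ if there is none.
By Lemma~\ref{lem:episode}(iii), all episodes above $\rho_*$ succeed.
So the level is halved in each episode for as long as it exceeds $\rho_*$.
If this initial descent ends, the level never again exceeds $\kappa(\rho_*)$.
Indeed, a level at most $\rho_*$ is followed by one at most $\kappa(\rho_*)$, and a larger level is halved.
From then on, $\kappa(\rho(t))\le\kappa(\kappa(\rho_*))$, which is the larger of the last two entries in \eqref{master}.

The levels are bounded and each failure at least doubles the level, so every run of failures is finite.
Since a success takes at least one time unit, only finitely many episodes meet a bounded interval.
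The closed loop is thus well posed.

It remains to bound the initial descent.
For $s>0$, let $\rho_1\in[s,2s)$ be the smallest level that is at least $s$. Define
\[
T_i:=K\sum_{k=0}^{i-1}\tau(2^{-k}\rho_1),\qquad h(s,t):=\kappa(2^{-i}\rho_1)\quad\text{for } T_i\le t<T_{i+1},\ i\ge0,
\]
and $h(0,t):=0$.
During the descent, at least $i$ episodes are complete by time $T_i$, so $\kappa(\rho(t))\le h(\omega(x^\circ),t)$.
We have $h(s,t)\le2R_K(2s)$.
Moreover, for any level $\rho'$ and all $s\le S$, we have $h(s,t)\le\kappa(\rho')$ once $t\ge K\sum_{\rho'<\rho<2S}\tau(\rho)$, and this sum over levels is finite.
Lemma~\ref{lem:major}(ii) now provides $\hat\beta$.

Let $x^\circ=0$.
While the controller waits, $|x|\le1$, and $x$ was zero at most one time unit earlier.
Since $Z(0)=0$, Gronwall's inequality gives $|x(t)|\le\min\{1,c(\|w\|_\infty+\|d\|_\infty)\}$, with $c$ independent of $\theta_\star$.
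So $\omega(x(t))\le\alpha(\|w\|_\infty+\|d\|_\infty)$ up to the end of the wait, for a bounded $\alpha\in\K$.
Apply \eqref{master} from that time on, and take $\alpha_0(s):=\hat\beta(\alpha(s),0)\ge\alpha(s)$.
\end{proof}

\subsection{ISS with respect to actuator disturbances}

The next theorem solves Problem~\ref{pb:w}.

\begin{theorem}\label{thm:w}
Let Assumptions~\ref{as:lib} and \ref{as:data} hold, and let $d=0$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The set $\I$ is uniformly asymptotically controllable.
\item Some controller achieves uniform ISS on $\I$ with respect to $w$.
\item There is $\hat\beta\in\KL$ such that, for every $\gamma\in\K_\infty$, some controller as in (b) also achieves, for all $\theta\in\I$ and all bounded $w$,
\begin{subequations}
\begin{align}
&|x(t)|\le\max\{\hat\beta(|x^\circ|,t),\gamma(\|w\|_\infty)\}&&\forall t\ge0,\ x^\circ\ne0,\label{gain}\\
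&\lim_{t\to\infty}x(t)=0&&\forall x^\circ .\label{reject}
\end{align}
\end{subequations}
\end{enumerate}
If (a) holds with small inputs, there are also a controller, $\tilde\beta\in\KL$ and $\tilde\gamma\in\K$ such that
\begin{equation}\label{inputiss}
|x(t)|+|u(t)|\le\tilde\beta(|x^\circ|,t)+\tilde\gamma(\|w\|_\infty)
\end{equation}
for all $\theta\in\I$, $x^\circ$, $w$ and $t\ge0$.
\end{theorem}

\begin{proof}
Clearly (c) implies (b).
If (b) holds, the inputs generated in closed loop with $w=0$ give (a).

Assume (a), with the function $\beta$ of Definition~\ref{def:ac}, which necessarily satisfies $\beta(s,0)\ge s$.
Take $\omega(x)=|x|$ and $K=p+1$.
We construct a planner at each level $\rho$.
Choose $\tau\ge1$ with $\beta(R_K,\tau)\le\rho/8$.
Fix $j$ and a point $(\theta',z')$ of the compact set $\I\times\{z:|z|\le R_{j-1}\}$.
By (a), there is an input $v$, bounded on $[0,\tau]$, whose trajectory $\xi$ from $z'$ under $\theta'$ satisfies $|\xi(t)|\le\beta(R_{j-1},t)$.
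By Gronwall's inequality there is $\varepsilon'>0$ such that the solution of \eqref{model} with this same $v$ exists and stays within $\rho/8$ of $\xi$ on $[0,\tau]$ whenever
\[
|\theta-\theta'|+|z^\circ-z'|<\varepsilon',\qquad\|\hat d\|_\infty\le\varepsilon'.
\]
For each $j$, finitely many of these neighborhoods cover the compact set.
Assign to $(j,\theta,z^\circ)$ the input of the first neighborhood that contains $(\theta,z^\circ)$.
Let $\varepsilon$ be the least of the finitely many $\varepsilon'$, and let $\bar v$ bound the finitely many inputs.
This is a planner. Choose $\nu(\rho)$ as in \eqref{nu}.
Nothing so far depends on $\gamma$, so neither does the function $\hat\beta$ of Lemma~\ref{lem:levels}.

Given $\gamma$, set $r(\rho):=\gamma^{-1}(\kappa(\kappa(\rho)))$, and let the $i$-th episode use the guess $\max\{r(\rho),i\}$.
Then $\psi_r\le\gamma$ and $\psi_\nu(0)=0$.
Lemma~\ref{lem:levels} gives \eqref{gain}, and it gives uniform ISS for all $x^\circ$ with gain $\gamma+\alpha_0$.
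By Lemma~\ref{lem:episode}(iii), every episode with index $i\ge\|w\|_\infty$ succeeds.
Hence $\rho(t)\to0$ and $|x(t)|\le\kappa(\rho(t))\to0$.
If $x^\circ=0$ and the episodes never begin, then $|x(t)|\le e^{-t}$.
This proves \eqref{reject}, and with it (c).

Finally, assume (a) with small inputs, so that we can take $\bar v=\sigma(R_K(\rho))$.
Let every episode use the guess
\[
r(\rho):=\nu(\rho)/(2\bar g(\rho))\ \text{ for }\rho\le1,\qquad r(\rho):=\rho\ \text{ for }\rho>1 .
\]
Then $\psi_r$ has a class $\K_\infty$ majorant, and probing is off for $\rho\le1$.
By Lemma~\ref{lem:episode}(i), $|x|+|u|$ is bounded at each level, and for $\rho\le1$ the bound is $\kappa(\rho)+\sigma(R_K(\rho))$.
By Lemma~\ref{lem:major}(i), there is $\alpha\in\K_\infty$ with $|x(t)|+|u(t)|\le\alpha(\rho(t))$ during the episodes.
Since $\rho(t)\le\kappa(\rho(t))$, and $u=0$ before the episodes begin, Lemma~\ref{lem:levels} gives \eqref{inputiss}.
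\end{proof}

We add three comments.
\begin{enumerate}[label=\alph*)]
\item Each of \cite[Thms.~3.4, 4.1, 4.3, 4.5, 4.6]{cbd} yields a polynomial feedback that vanishes at the origin and has a Lyapunov function common to $\I$.
This implies (a) with small inputs.
In particular, the test for asymptotic stabilization already certifies input-to-state stabilizability by dynamic feedback.
\item No rank, sign or matching condition is imposed on $BW(x)$, and no growth condition on the libraries.
The noise bound $\delta$ matters only through the set $\I$.
\item The controller does not identify $\theta_\star$.
An error in the drift of the form $g_\star(x)w$, with $w$ bounded, cannot be told from a disturbance.
The term $\lambda GG^\top$ in \eqref{filter} suppresses such errors in the measurement \eqref{cut}, and the same term in \eqref{error} makes them harmless for tracking.
\end{enumerate}

When the linearizations are stabilizable, uniformity is automatic, and the condition can be checked one system at a time.

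\begin{corollary}\label{cor:pointwise}
Let Assumptions~\ref{as:lib} and \ref{as:data} hold, let $Z$ be differentiable at $0$, and let the pair $(A\frac{\partial Z}{\partial x}(0),BW(0))$ be stabilizable for all $\bmat{A&B}\in\I$.
Then (a)--(c) of Theorem~\ref{thm:w} hold if and only if each undisturbed system in $\I$ can be steered from every state to every neighborhood of the origin.
\end{corollary}

\begin{proof}
Necessity is clear.
For sufficiency, each $\theta'\in\I$ has a linear feedback and a quadratic Lyapunov function that certify exponential stability, on a ball around $x=0$, for all $\theta$ near $\theta'$.
By compactness there are $c,\eta>0$ such that, for each $\theta\in\I$, some linear feedback gives $|x(t)|\le ce^{-t/c}|x^\circ|$ whenever $|x^\circ|<\eta$.

For each positive integer $S$, continuous dependence gives a finite cover of $\I\times\{x:|x|\le S\}$ such that, on each member, one input steers the state into $\{|x|<\eta\}$ in a fixed time and within a bounded set.
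If $|x^\circ|\ge\eta$, use such an input with $S=\lceil|x^\circ|\rceil$, followed by the linear feedback.
Otherwise use the linear feedback alone.
Let $h(s,t)$ be the supremum of the resulting $|x(t)|$ over $\theta\in\I$ and $|x^\circ|\le s$.
Then $\sup_th(s,t)$ is finite, nondecreasing in $s$, and at most $cs$ for $s<\eta$.
Also $h(s,t)\to0$ as $t\to\infty$, and $h$ is nondecreasing in $s$.
The two parts of Lemma~\ref{lem:major} give (a).
\end{proof}

\subsection{ISS with respect to process disturbances}

Process disturbances need not be matched to the input, so $\nu(\rho)$ must now tend to infinity with $\rho$.
We achieve this by allowing more attempts, under the following growth restrictions.

\begin{definition}\label{def:tame}
A triple $(\beta,\gamma,\sigma)$, with $\beta\in\KL$, $\gamma\in\K_\infty$ and $\sigma\colon\real_{\ge0}\to\real_{\ge0}$ nondecreasing, is \emph{tame} if, for some $c,q\ge1$,
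\[
\beta(s,0)\le c(1+s),\qquad\gamma(s)+\sigma(s)\le c(1+s)^q\qquad\forall s\ge0 .
\]
Given a size function $\omega$, a controller \emph{achieves} the triple for $\theta$ if, for $w=0$ and all $x^\circ$, $d$ and $t\ge0$,
\[
\omega(x(t))\le\max\{\beta(\omega(x^\circ),t),\gamma(\|d\|_\infty)\},\qquad|u(t)|\le\sigma(\omega(x^\circ)+\|d\|_\infty).
\]
\end{definition}

No rate of convergence is required. The next theorem solves Problem~\ref{pb:d} within this class.

\begin{theorem}\label{thm:d}
Let Assumptions~\ref{as:lib} and \ref{as:data} hold.
Let $\omega$ be a size function such that $|Z(x)|+\|W(x)\|\le c(1+\omega(x))^q$ for some $c,q\ge1$ and all $x$.
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is a tame triple such that, for each $\theta\in\I$, some controller depending on $\theta$ achieves it for $\theta$.
\item There are a tame triple $(\hat\beta,\hat\gamma,\hat\sigma)$ and one controller that achieves it for all $\theta\in\I$.
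\end{enumerate}
If they hold, $\hat\beta$ and $\hat\gamma$ can be chosen so that, for every $\gamma_w\in\K_\infty$, one controller achieves
\begin{equation}\label{joint}
\omega(x(t))\le\max\{\hat\beta(\omega(x^\circ),t),\hat\gamma(\|d\|_\infty),\gamma_w(\|w\|_\infty)\}
\end{equation}
for all $\theta\in\I$, $w$, $d$, $t\ge0$ and $x^\circ\ne0$.
For $x^\circ=0$, the same holds with the first entry replaced by a bounded class $\K$ function of $\|w\|_\infty+\|d\|_\infty$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a).
Assume (a) with the triple $(\beta,\gamma,\sigma)$, and enlarge $c$ and $q$ so that they serve in all growth bounds.
Taking $d=0$ and $t=0$ shows that $\beta(s,0)\ge s$.
Fix an integer $K>4q^2p$.
At level $\rho$, the model-based controllers form a planner with
\[
\varepsilon:=\min\{\rho,\gamma^{-1}(\rho/4)\},\qquad\bar v:=\sigma(R_K+\rho),
\]
and any $\tau\ge1$ such that $\beta(R_K,\tau)\le\rho/4$.

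The bound on $\beta(s,0)$ gives $R_K(s)\le c_K(1+s)$ for a constant $c_K$.
So, as $\rho\to\infty$, we have $\bar v=O(\rho^q)$, we can take $F=O(\rho^{2q})$ with $D$ fixed, and $\varepsilon\ge c'\rho^{1/q}$ for some $c'>0$.
The constants may depend on $K$, but the exponents do not.
Put $\nu=\rho^{1/(2q)}$.
For large $\rho$ we have $\nu\le\varepsilon/4$.
In the second condition of \eqref{nu}, the left side is at least a positive constant times $\rho^{K/q}$, and the right side is $O(\rho^{4qp})$.
Since $K/q>4qp$, \eqref{nu} holds at all sufficiently large levels.
At the other levels choose any $\nu(\rho)$ that satisfies \eqref{nu}.

Since $\kappa(\rho)\le2c_K(1+\rho)$, we get $\psi_\nu(s)=O(s^{2q})$ as $s\to\infty$.
By Lemma~\ref{lem:major}(i), $\psi_\nu$ has a majorant $\alpha\in\K_\infty$ of polynomial growth.
Take $\hat\beta$ and $\alpha_0$ from Lemma~\ref{lem:levels}, and set
\[
\hat\gamma:=\alpha+\alpha_0,\qquad\hat\sigma(s):=\sigma\big(2\hat\beta(s,0)+2\hat\gamma(s)\big).
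\]
The triple $(\hat\beta,\hat\gamma,\hat\sigma)$ is tame because $\hat\beta(s,0)\le2R_K(4s)+s$.

For (b), use the guess $r=0$ at all levels.
Then $\psi_r(0)=0$, probing is off, and $|u(t)|\le\sigma(2\kappa(\rho(t)))$ during the episodes.
Lemma~\ref{lem:levels} shows that the triple is achieved.
For \eqref{joint}, use $r(\rho):=\gamma_w^{-1}(\kappa(\kappa(\rho)))$ instead.
This leaves $\nu(\cdot)$, $\hat\beta$ and $\alpha_0$ unchanged and gives $\psi_r\le\gamma_w$, so Lemma~\ref{lem:levels} applies again.
\end{proof}

The hypotheses of \cite[Thm.~4.3]{cbd} imply (a), with $\omega$ equal to the polynomial ISS-Lyapunov function found there.
Indeed, the usual comparison argument gives $\beta(s,0)=s$, and the growth bounds hold because the libraries, the feedback and the comparison functions are polynomials.
The hypotheses of \cite[Thm.~4.6]{cbd} also imply (a), as we show next.

\subsection{Convex SOS programs}

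Let $Z$ and $W$ be polynomial.
We use the parametrization of \cite{prajna,guo,cbd}, but let its decision variables depend on $\theta$.
Suppose that $Z=H\hat Z$ for a polynomial matrix $H$ and a polynomial vector $\hat Z$ such that $\omega:=|\hat Z|^2$ is a size function.
Let $J:=\partial\hat Z/\partial x$.
Fix a symmetric polynomial matrix $\Xi(x)$ and a scalar $\eta>0$.
For polynomial matrices $P(\theta)=P(\theta)^\top$ and $Y(x,\theta)$, define
\[
\Lambda(x,\theta):=\Tp\Big(J(x)\,\theta\smat{H(x)P(\theta)\\W(x)Y(x,\theta)}\Big)+\Xi(x).
\]
We write $S\in\mathcal Q$ if $S=\bar S+\sum_i\pi_iS_i$ for SOS polynomial matrices $\bar S$ and $S_i$, with $\pi_i$ as in \eqref{setI}.

\begin{proposition}\label{prop:sos}
In this setting, let Assumptions~\ref{as:lib} and \ref{as:data} hold and let $P-\eta I\in\mathcal Q$. Suppose that
\[
b(x):=\min_{\theta\in\I}\hat Z(x)^\top P(\theta)^{-1}\Xi(x)P(\theta)^{-1}\hat Z(x)
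\]
is positive definite and radially unbounded, as is always the case for $\Xi=\hat Z\hat Z^\top$.
\begin{enumerate}[label=(\roman*)]
\item If $-\Lambda\in\mathcal Q$, then (a) of Theorem~\ref{thm:w} holds with small inputs.
\item If $-\smat{\Lambda&J\\J^\top&-\Gamma(|d|^2)I}\in\mathcal Q$ for a polynomial $\Gamma$ with nonnegative coefficients, then (a) of Theorem~\ref{thm:d} holds, as does the growth bound on $Z$ and $W$ required there.
\end{enumerate}
For fixed degrees, the constraints of membership in $\mathcal Q$ are convex.
\end{proposition}

\begin{proof}
The constraints are affine in $P$, $Y$, $\Gamma$ and the SOS multipliers, and hence convex.
Matrices in $\mathcal Q$ are positive semidefinite for $\theta\in\I$.
For such $\theta$, let $V_\theta:=\hat Z^\top P^{-1}\hat Z$ and $k_\theta:=YP^{-1}\hat Z$.
By compactness, $c_1\omega\le V_\theta\le c_2\omega$ with $c_1,c_2>0$ independent of $\theta$.
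With $y:=P^{-1}\hat Z$, the derivative of $V_\theta$ along the system $\theta$ with $u=k_\theta(x)$ and $w=0$ is
\[
\dot V_\theta=y^\top(\Lambda-\Xi)y+2y^\top Jd .
\]
In case (i), $\dot V_\theta\le-b(x)$ for $d=0$, which gives a $\KL$ bound independent of $\theta$.
The inputs are small because $k_\theta(x)$ is continuous in $(x,\theta)$ and vanishes at $x=0$.

In case (ii), $\dot V_\theta\le-b(x)+\Gamma(|d|^2)|d|^2$.
Let $\psi(s):=\max\{\omega(x):b(x)\le s\}$ and $\bar s:=2\Gamma(\|d\|_\infty^2)\|d\|_\infty^2$.
Then $\dot V_\theta\le-b(x)/2$ whenever $V_\theta>c_2\psi(\bar s)$.
By comparison,
\[
\omega(x(t))\le c_1^{-1}\max\{\beta_0(c_2\omega(x^\circ),t),\ c_2\psi(\bar s)\}
\]
for some $\beta_0\in\KL$ that is independent of $\theta$ and satisfies $\beta_0(s,0)=s$.
The functions $\psi$ and $s\mapsto\max\{|x|:\omega(x)\le s\}$ are finite, nondecreasing and semialgebraic, and they tend to $0$ with $s$.
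A semialgebraic function on a half-line grows at most polynomially at infinity \cite[Prop.~2.6.1]{bcr}.
With Lemma~\ref{lem:major}(i), this gives a gain of polynomial growth.
It also bounds $Z$, $W$ and $k_\theta$ by a polynomial in $\omega$, uniformly in $\theta$.
So a common tame triple is achieved.
\end{proof}

The proof uses only that the matrix inequalities hold pointwise for $\theta\in\I$.
The proofs of \cite[Thms.~4.5, 4.6]{cbd} establish these inequalities with $P$ and $Y$ independent of $\theta$, up to a scaling of $\Xi$ and a scalar upper bound on their matrix $\Gamma$.
The program in (i) contains neither the disturbance $w$ nor a gain function.

\section{Illustration}\label{sec:ill}

In Example~\ref{ex:scalar}, the input $u=0$ verifies condition (a) of Theorem~\ref{thm:w} with small inputs.
So ISS with respect to $w$ is achievable, although no continuous static feedback achieves it.
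In the next example, smooth static feedback cannot even stabilize all consistent systems.

\begin{example}\label{ex:planar}
Let $n=2$, $m=1$, $Z(x)=x$, $W(x)=1$ and $\delta=1$, with samples
\[
\big(0,(10,0),(10,10)\big),\qquad\big(0,(0,10),(-10,10)\big),\qquad\big(1,(0,0),(2,0)\big).
\]
Then $\I$ consists of the pairs such that $|B-(2,0)|\le1$ and each column of $A$ is within $0.1$ of the corresponding column of $A_0:=\smat{1&-1\\1&1}$.
For real $s$, the singular values of $A_0-sI$ are at least $1$, whereas $\|A-A_0\|<1$.
So $A$ has no real eigenvalue and, since $B\ne0$, the pair $(A,B)$ is controllable.
By compactness, finitely many linear gains give a common exponential bound, each on a part of $\I$.
Hence condition (a) of both theorems holds, with $\omega(x)=|x|$.

Suppose that a continuously differentiable static feedback makes the origin stable for all systems in $\I$.
Let $(k_1,k_2)$ be its gradient at $0$, with norm $\varsigma$.
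For $A=A_0$, the linearized closed loop must have nonpositive trace and nonnegative determinant:
\[
2+k_1B_1+k_2B_2\le0,\qquad2+(k_1-k_2)B_1+(k_1+k_2)B_2\ge0 .
\]
Taking the worst $B$ in each inequality gives $2+2k_1+\varsigma\le0$ and $2+2k_1-2k_2-\sqrt2\,\varsigma\ge0$.
Thus $(1+\sqrt2)\varsigma\le-2k_2\le2\varsigma$.
This forces $\varsigma=0$, which contradicts the first inequality.
So the hypotheses of \cite[Thms.~3.4, 4.1, 4.3, 4.5, 4.6]{cbd} fail for every choice of degrees.
\end{example}

\section{Discussion}\label{sec:dis}

\subsection{Cost of the construction}

On line, the controller simulates one model and the linear filter \eqref{filter}.
It solves one convex projection problem per attempt, and in Theorem~\ref{thm:w} an episode has at most $p+1$ attempts.
It does not measure $\dot x$.

On the other hand, it needs exact and continuous measurements of $x$, and the proofs choose large gains and short periods.
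The transient bound is of the order of the $K$-fold composition of the model-based overshoot.
Our estimates concern the plant state, with the controller initialized as described.
The controller that achieves \eqref{reject} may use inputs that are unbounded in time, and we do not claim \eqref{gain}--\eqref{reject} and \eqref{inputiss} for the same controller.
We have not tested the construction numerically.

\subsection{Comparison with static SOS designs}

When the programs of \cite{cbd} are feasible, they return a much simpler controller.
Theorem~\ref{thm:w} says what is possible when they are not.
If the consistent systems are uniformly asymptotically controllable, the data already suffice against actuator disturbances.
If they are not, no controller of any structure achieves uniform ISS, and more data or prior knowledge are needed.
The tests of Proposition~\ref{prop:sos} are only sufficient for the conditions of the two theorems.

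\section{Conclusion}\label{sec:con}

For a bounded set of consistent input-affine systems, uniform asymptotic controllability is exactly what dynamic feedback needs to achieve uniform ISS with respect to actuator disturbances.
For process disturbances, ignorance of the model is likewise no obstacle under linear overshoot and polynomial growth.
We have not determined how far these growth restrictions can be relaxed, and we have not treated measurement noise or input constraints.

\begin{thebibliography}{99}

\bibitem{angeli} D.~Angeli and E.~Mosca, \emph{Adaptive switching supervisory control of nonlinear systems with no prior knowledge of noise bounds}, Automatica, 40 (2004).

\bibitem{petersen} A.~Bisoffi, C.~De~Persis, and P.~Tesi, \emph{Data-driven control via Petersen's lemma}, Automatica, 145 (2022).

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

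\bibitem{cbd} H.~Chen, A.~Bisoffi, and C.~De~Persis, \emph{Data-driven input-to-state stabilization}, arXiv:2407.06044 (2024). Numbering refers to the July 2024 version.

\bibitem{guo} M.~Guo, C.~De~Persis, and P.~Tesi, \emph{Data-driven stabilization of nonlinear polynomial systems with noisy data}, arXiv:2011.07833 (2020).

\bibitem{hlm} J.~P.~Hespanha, D.~Liberzon, and A.~S.~Morse, \emph{Supervision of integral-input-to-state stabilizing controllers}, Automatica, 38 (2002), pp.~1327--1335.

\bibitem{ho} D.~Ho, H.~M.~Le, J.~C.~Doyle, and Y.~Yue, \emph{Online robust control of nonlinear systems with large uncertainty}, arXiv:2103.11055 (2021).

\bibitem{huang} H.~Huang, M.~K.~Camlibel, R.~Carloni, and H.~J.~van~Waarde, \emph{Feedback stabilization of polynomial systems: from model-based to data-driven methods}, arXiv:2505.14457 (2025).

\bibitem{kkk} I.~Karafyllis, M.~Kontorinaki, and M.~Krstic, \emph{Adaptive control by regulation-triggered batch least squares}, IEEE Trans. Automat. Control, 65 (2020).

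\bibitem{kk} I.~Karafyllis and M.~Krstic, \emph{Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design}, arXiv:1609.03016 (2016).

\bibitem{dads1} I.~Karafyllis and M.~Krstic, \emph{Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties}, arXiv:2311.07938 (2023).

\bibitem{dads2} I.~Karafyllis, A.~Aslanidis, and M.~Krstic, \emph{Partial-state deadzone-adapted disturbance suppression control for strict-feedback systems}, arXiv:2610.05797 (2026).

\bibitem{krasovskii} N.~N.~Krasovskii and A.~I.~Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{mrs} M.~Malisoff, L.~Rifford, and E.~Sontag, \emph{Global asymptotic controllability implies input-to-state stabilization}, SIAM J. Control Optim., 42 (2004); arXiv:math/0305067.

\bibitem{ornik} M.~Ornik, S.~Carr, A.~Israel, and U.~Topcu, \emph{Control-oriented learning on the fly}, IEEE Trans. Automat. Control, 65 (2020).

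\bibitem{prajna} S.~Prajna, A.~Papachristodoulou, and F.~Wu, \emph{Nonlinear control synthesis by sum of squares optimization: a Lyapunov-based approach}, in Proc. Asian Control Conference, 2004, pp.~157--165.

\bibitem{russo} D.~Russo and B.~Van~Roy, \emph{Eluder dimension and the sample complexity of optimistic exploration}, in Advances in Neural Information Processing Systems 26, 2013.

\bibitem{scheinker} A.~Scheinker and M.~Krstic, \emph{Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions}, IEEE Trans. Automat. Control, 58 (2013).

\bibitem{sontag} E.~D.~Sontag, \emph{Smooth stabilization implies coprime factorization}, IEEE Trans. Automat. Control, 34 (1989), pp.~435--443.

\bibitem{zaker1} M.~Zaker, D.~Angeli, and A.~Lavaei, \emph{Certified learning of incremental ISS controllers for unknown nonlinear polynomial dynamics}, arXiv:2412.03901 (2024).

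\bibitem{zaker2} M.~Zaker, A.~Mironchenko, A.~Nejati, and A.~Lavaei, \emph{Data-driven global stabilization of unknown infinite networks}, arXiv:2604.11024 (2026).

\end{thebibliography}

\end{document}
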